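# Zero-Cost Solutions of the Cost-Balanced Path Problem: Random Costs on Arbitrary Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments on the Cost-Balanced Path Problem (CBPP) with uniformly random costs consistently return the optimal value zero. This paper asks whether a suitable choice of network can prevent this. We consider two-way networks with $n$ nodes, whose arc costs are uniform integers in $[-M,M]$, independent for different edges. In every 3-connected network, a zero-cost path exists with probability at least a constant times $\min\{1,\sqrt n/M\}$, and wheels attain this order. For $k$-connected networks with fixed $k\ge14$, the term $\sqrt n$ can be replaced by $n^{k-13-o(1)}$, but not by anything of larger order than $n^{k-1}$. In a $k$-edge-connected network, with fixed $k\ge3$ and with origin and destination at distance $L$, the probability tends to one whenever $M=o((k/2)^L/\sqrt L)$. This range is best possible for even $k$ when parallel edges are allowed.

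**Keywords:** cost-balanced paths; random instances; connectivity; random spanning trees

## 1. Introduction

The CBPP, introduced by Ambrosino and Cerrone [1], asks for a simple path $P$ from an origin $o$ to a destination $d$ that minimizes $|c(P)|$, where $c(P)$ is the sum of the signed costs of its arcs. The problem is NP-hard. Yet every instance of the basic model tested in [1] with uniform costs had optimal value zero, which lets a solver stop as soon as it meets such a path. Ambrosino and Cerrone therefore call for generators that avoid zero solutions.

The designer of a generator can choose the network as well as the costs. This raises the question studied here: *is there a well-connected network on which uniform costs of moderate range rarely give a zero-cost path?*

A *two-way network* is an undirected graph $G=(N,E)$ with $n$ nodes, in which each edge $ij$ stands for the arcs $(i,j)$ and $(j,i)$. Graphs are simple unless stated otherwise. For an integer $M\ge1$, each cost $c_{ij}$ is uniform on $\{-M,\dots,M\}$, and the pairs $(c_{ij},c_{ji})$ of different edges are independent. This covers independent arcs, symmetric costs, and the case $c_{ji}=-c_{ij}$. Given distinct nodes $o$ and $d$, let

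$$z=\Pr(\text{some simple } o\text{–}d \text{ path has cost } 0).$$

The contributions are the following.

(i) For fixed $k\ge3$, if $G$ is $k$-edge-connected and $o,d$ are at distance $L$, then $z\to1$ when $M=o((k/2)^L/\sqrt L)$ (Theorem 1).

(ii) If $G$ is 3-connected, then $z=\Omega(\min\{1,\sqrt n/M\})$, wherever $o$ and $d$ are placed (Theorem 2).

(iii) For fixed $k\ge14$, if $G$ is $k$-connected, then $\sqrt n$ improves to $n^{k-13-o(1)}$ (Theorem 3).

(iv) Bound (i) is sharp for even $k$ if parallel edges are allowed, (ii) is sharp up to a constant, and the exponent in (iii) cannot exceed $k-1$ (Proposition 2). In (ii) and (iii), $z$ need not tend to one (Proposition 3).

Section 2 reviews related work and Section 3 proves the theorems. Section 4 describes the extremal instances, and Section 5 lists what remains open.

## 2. Literature Review

Heuristics for the CBPP are developed in [2]. We know of no earlier probabilistic analysis of the problem.

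The closest results concern number partitioning. The second moment method was applied to it in [3], and the threshold for perfect partitions was determined in [4]. Bauke and Mertens [5] conjectured that nearby cost values behave like independent ones in many random problems. This was proved for several models in [6] and for directed lattice paths in [7]. These works give finer information than we do, but they require control of the overlaps between feasible solutions, which an arbitrary network does not supply.

Zero-sum paths under deterministic $\pm1$ labels are studied in [8], and the minimum number of cycles in $k$-connected graphs in [9]. Counting alone does not answer our question. If a forced path of $n/2$ edges is followed by a copy of $K_{k,n/2}$, there are many paths, but $z=O_k(n^{-1/2})$ for every $M$: the last few edges cannot offset the forced part. Our main task is to construct distributions on paths that have no such common part, at any scale.

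The construction uses several known tools. These are spread measures (see [10]), tree packing (see [11]), swap rounding [12], Jordán's packing of rigid subgraphs [13], and Dirac's fan argument [14]. Lemma 4 is a version of a result of Xu and Han [15]; see [16] for the case of two terminal pairs.

## 3. Existence of Zero-Cost Paths

An $o$–$d$ path is always simple and is identified with its edge set. The symbol $\triangle$ denotes symmetric difference, and $C$ denotes absolute constants. Let $\varphi_t$ be the centered normal density of variance $t$. Put

$$s^2=M(M+1)/3,\qquad I_A=s\sqrt{|A|}\;\mathbf 1\{c(A)=0\}.$$

Thus $s^2$ is the variance of one cost, and $M/2\le s\le M$.

### 3.1. Preliminaries

**Lemma 1.** *Let $S_m$ be a sum of $m\ge1$ independent costs.*

*(a) The probability $\Pr(S_m=x)$ is largest at $x=0$, and $1/C\le s\sqrt m\,\Pr(S_m=0)\le C$.*

*(b) As $m\to\infty$, $s\sqrt m\,\Pr(S_m=x)-\varphi_1(x/(s\sqrt m))\to0$, uniformly in $M$ and $x\in\mathbb Z$.*

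**Proof of Lemma 1.** A convolution of symmetric unimodal laws on $\mathbb Z$ is symmetric and unimodal. This locates the maximum, and Chebyshev's inequality gives the lower bound.

Let $\psi$ be the characteristic function of $S_1/s$. This variable has fourth moment at most 3, so $1-t^2/2\le\psi(t)\le1-t^2/2+t^4/8$. Hence $|\psi(t)|\le e^{-3t^2/8}$ for $|t|\le1$. For $1\le|t|\le\pi s$,

$$|\psi(t)|\le\frac1{(2M+1)\,|\sin(t/(2s))|}\le\frac{\pi}{\sqrt{12}\,|t|}<\frac{0.91}{|t|}.$$

Fourier inversion with these bounds gives the upper bound in (a) for $m\ge2$, and dominated convergence gives (b). The case $m=1$ is immediate. □

The *strength* of a graph is the minimum, over all partitions of its nodes into $q\ge2$ parts, of the number of edges between parts divided by $q-1$. A $k$-edge-connected graph has strength at least $k/2$. A random edge set $H$ is *$p$-spread* if $\Pr(E'\subseteq H)\le p^{|E'|}$ for every edge set $E'$.

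**Lemma 2.**

*(a) A multigraph of strength at least $\sigma>1$ has a $(1/\sigma)$-spread random spanning tree, which can be sampled in polynomial time.*

*(b) A 12-connected graph has a $(1/2)$-spread random 2-connected spanning subgraph.*

*(c) For each $p<1$ there is $\delta=\delta(p)\in(0,1/2)$ such that every $p$-spread $H$ and every edge set $B$ satisfy*

$$\Pr(|B\setminus H|\le\delta|B|)\le e^{-\delta|B|}.\tag{1}$$

**Proof of Lemma 2.** By [12] (Theorem 1.1), any convex combination $x$ of bases of a matroid can be rounded, in oracle polynomial time, to a random base $H$ with $\Pr(E'\subseteq H)\le\prod_{e\in E'}x_e$.

For (a), write the strength as $a/b$ with $b<n$, and replace every edge by $b$ copies. The Tutte–Nash-Williams theorem [11] gives $a$ edge-disjoint spanning trees, which matroid union finds in polynomial time. Their average has all coordinates at most $b/a$, and we round it.

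For (b), a 12-connected graph has two edge-disjoint spanning subgraphs that are rigid in the plane ([13], Theorem 3.1). Its rigidity matroid therefore has two disjoint bases, and we round their average. Every base is a rigid spanning subgraph, and hence is 2-connected.

For (c), a union bound gives the estimate $e^{h(\delta)|B|}p^{(1-\delta)|B|}$, where $h$ is the binary entropy in nats. Take $\delta$ small. □

### 3.2. Distant Origin and Destination

**Theorem 1.** *For all $\sigma>1$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let $G$ have strength at least $\sigma$, with parallel edges allowed, and let $o,d$ be at distance $L$. If*

$$M\le\eta\,\sigma^L/\sqrt L,$$

*then $z\ge1-\varepsilon$. Moreover, a randomized algorithm running in time $M\cdot\mathrm{poly}(|E|)$ finds a zero-cost path with probability at least $1-\varepsilon$ over the costs and its own choices.*

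**Proof of Theorem 1.** It suffices to consider a sequence of instances with $M\sqrt L\,\sigma^{-L}\to0$. Then $L\to\infty$. Let $\mu$ be the law of the $o$–$d$ path in the tree of Lemma 2(a), and let $\delta=\delta(1/\sigma)$. For every $o$–$d$ path $A$,

$$\mu(A)\le\sigma^{-|A|},\qquad \mu\{B:|A\setminus B|\le\delta|A|\}\le e^{-\delta|A|}.\tag{2}$$

Call $A$ and $B$ *close* if $|A\setminus B|\le\delta|A|$ or $|B\setminus A|\le\delta|B|$. Close pairs have $\mu\times\mu$ measure $o(1)$. For fixed $t\in(0,1]$, define

$$X_A=\frac{c(A)}{s\sqrt{|A|}},\qquad W=\sum_A\mu(A)I_A,\qquad W_t=\sum_A\mu(A)\varphi_t(X_A).$$

We show that $W$ is near its smoothed version $W_t$, and that $W_t$ is rarely small.

*Step 1: $\limsup\mathbb E(W-W_t)^2\le C\delta^{-3}t^2$.*

Put $D_A=I_A-\varphi_t(X_A)$. Suppose that $A,B$ are not close, and condition on the costs of both arcs of every edge of $A\cap B$. Then $D_A$ and $D_B$ are independent. Let $x$ be the contribution of the shared edges to $X_A$, and let $v=|A\setminus B|/|A|>\delta$.

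By Lemma 1(b), the conditional means of $I_A$ and $\varphi_t(X_A)$ are $\varphi_v(x)+o(1)$ and $\varphi_{v+t}(x)+o(1)$, uniformly. The same reasoning applies to $B$. Since $|\partial_v\varphi_v(x)|\le Cv^{-3/2}$, we obtain

$$|\mathbb E D_AD_B|\le C\delta^{-3}t^2+o(1).$$

For close pairs, use $D_AD_B\le I_AI_B+\varphi_t(0)^2$. The constant term contributes $o(1)$. By Lemma 1(a) and (2), the terms $I_A^2$ contribute at most

$$Cs\max_{m\ge L}\sqrt m\,\sigma^{-m}=o(1).$$

If $A\ne B$, then $A$ has an edge outside $B$. Thus $\Pr(c(A)=0\mid c(B)=0)\le1/s$, and $\mathbb EI_AI_B\le C\sqrt{|A|}$. By (2) and symmetry, the distinct close pairs contribute at most $C\max_{m\ge L}\sqrt m\,e^{-\delta m}=o(1)$.

*Step 2: for each $\gamma>0$ there is $\alpha>0$, independent of $t$, with $\limsup\Pr(W_t<\alpha/16)\le5\gamma$.*

Let $g,g_1,g_2,\dots$ be independent standard normal variables. Choose $w$ with $\Pr(|g|>w)\le\gamma/2$, and put

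$$\alpha=\min\{\varphi_v(x):\delta\le v\le2,\ |x|\le w\}.$$

Let $q\in[0,1-\delta]$. Given $g$, the variables $\varphi_t(\sqrt q\,g+\sqrt{1-q}\,g_i)$ are independent and bounded by $\varphi_t(0)$. Their mean is $\varphi_{1-q+t}(\sqrt q\,g)$, which is at least $\alpha$ when $|g|\le w$. So there is $j$, independent of $q$, such that the average of the first $j$ of them is at most $\alpha/2$ with probability at most $\gamma$.

Call $j$ paths a *block* if all pairwise correlations of their variables $X_A$ lie within $\beta$ of a single $q\in[0,1-\delta]$. For a small enough fixed $\beta>0$, and far enough along the sequence, every block satisfies

$$\Pr\Big(\frac1j\sum_{A\text{ in the block}}\varphi_t(X_A)\le\frac\alpha2\Big)\le2\gamma.\tag{3}$$

Otherwise, take counterexamples with $\beta\to0$, $L\to\infty$ and $q$ convergent. The edges contribute independent vectors with entries $O(L^{-1/2})$, so the multivariate central limit theorem applies. The event in (3) is closed, and the limit contradicts the choice of $j$.

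Two paths that are not close have correlation at most $|A\cap B|/\sqrt{|A||B|}\le1-\delta$. Divide $[-1,1]$ into intervals of length at most $\beta/2$, and color each pair of paths by the interval containing its correlation. Any $j'$ variables of unit variance have average pairwise correlation at least $-1/(j'-1)$. Hence a large monochromatic set of pairwise non-close paths contains a block. By Ramsey's theorem, there is $R$ such that any $R$ pairwise non-close paths contain a block.

Sample a fixed number $r\ge2R$ of paths independently from $\mu$. With probability $1-o(1)$ no two are close, and then disjoint blocks cover at least half of the sample. By (3) and Markov's inequality, with probability at least $1-4\gamma$ at least half of these blocks have average above $\alpha/2$. In that case the sample average of $\varphi_t(X_A)$ is at least $\alpha/8$.

Given the costs, the sample average has mean $W_t$ and variance at most $\varphi_t(0)^2/r$. For large $r$, it is within $\alpha/16$ of $W_t$ with probability at least $1-\gamma$. This proves Step 2.

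*Step 3.* Choosing $t$ small gives $\Pr(W<\alpha/32)\le6\gamma+o(1)$. When $W\ge\alpha/32$, the zero-cost paths have $\mu$-measure at least $\alpha/(32M\sqrt n)$. Then $Mn$ independent samples from $\mu$ contain one with probability $1-o(1)$. Since $\gamma$ is arbitrary, both claims follow. □

### 3.3. Arbitrary Origin and Destination

Theorem 1 says nothing when $o$ and $d$ are near each other. The next theorem needs no assumption on their position.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every 3-connected network, all $o\ne d$ and all $M\ge1$,*

$$z\ge c_0\min\{1,\sqrt n/M\}.$$

Call a random $o$–$d$ path $Q$, independent of the costs, *$K$-diffuse* if

$$\Pr(|Q\triangle B|\le r)\le Kr/|B|$$

for every $o$–$d$ path $B$ and every real $r\ge1$. A mixture of $K$-diffuse laws is $K$-diffuse.

**Lemma 3.** *If $Q$ is $K$-diffuse and $\sqrt{|B|}\Pr(Q=B)\le\theta$ for every $B$, then $z\ge1/(C(1+K+M\theta))$.*

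**Proof of Lemma 3.** Put $W=\sum_A\Pr(Q=A)I_A$. By Lemma 1(a), $\mathbb EW\ge1/C$, and the diagonal terms of $\mathbb EW^2$ sum to at most $CM\theta$.

If $A\ne B$ and $|A|\le|B|$, then $|B\setminus A|\ge|A\triangle B|/2$. Revealing the costs on $B\setminus A$ last gives

$$\mathbb EI_AI_B\le C\sqrt{|B|/|A\triangle B|}.$$

Fix $B$. Let $V=\sqrt{|B|/|Q\triangle B|}$ if $Q\ne B$, and $V=0$ otherwise. Diffuseness gives $\Pr(V\ge x)\le K/x^2$, so $\mathbb EV\le1+K$. Hence $\mathbb EW^2\le C(1+K+M\theta)$. Finally, $z\ge(\mathbb EW)^2/\mathbb EW^2$. □

We now construct diffuse paths through prescribed nodes. Let $f$ be the edge $od$, added formally if it is absent from $G$. Let $\kappa\ge3$, and let $U$ be a set of $\kappa-2$ nodes other than $o,d$, called *marks*. The nodes of $U\cup\{o,d\}$ are the *terminals*.

A *frame* for $U$ is a subgraph of $G+f$ formed by $f$ together with a system of $\kappa$ internally disjoint paths for each pair of terminals other than $\{o,d\}$. A frame is 2-connected: after one node is deleted, each system stays connected and contains a terminal, and the remaining terminals stay connected to each other.

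A *branch* of a frame $F$ is a maximal path of $F-f$ whose inner nodes are non-terminals of degree two. The branches partition the edges of $F-f$.

**Lemma 4.** *There is $b=b(\kappa)$ such that every frame for $U$ contains a frame $F$ for $U$ with at most $b$ branches, in which every component of $F-\{o,d\}$ contains a mark.*

**Proof of Lemma 4.** We use the rooted form of the graph minor theorem [17]: graphs with a fixed number of labelled roots are well-quasi-ordered by rooted minors, where the branch set of each root must contain the corresponding root.

Take as roots the terminals and their neighbors on the paths of the systems. Their number is bounded in terms of $\kappa$. Deleting $u$ and $v$ from the $u$–$v$ system leaves disjoint paths that link two specified sets of roots and avoid $u,v$. Consider the property of containing such a linkage for every system. If a rooted minor of a graph has this property, so does the graph.

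For given $\kappa$ there are finitely many properties of this form, and each has finitely many minor-minimal graphs. So the frame contains a model of a graph of bounded size with the property. If its branch sets are chosen as minimal trees, the model has boundedly many nodes of degree at least three. Add $f$ and the edges of the original frame at the terminals. The result contains a frame, and still has boundedly many such nodes.

Whenever a path in one of the new systems contains both $o$ and $d$, replace the part between them by $f$. Let $F$ be the resulting frame. Every node of $F$ other than $o,d$ is joined to a mark without passing through $o$ or $d$. Degrees in $F$ are bounded, because $F$ is a union of boundedly many paths. Hence the number of branches is bounded. □

**Lemma 5.** *Let $F$ be as in Lemma 4. Let $e$ be an edge of $F$, or a new (possibly parallel) edge between two nodes of $F$, whose ends are not the pair $\{o,d\}$. Then $(F-f)+e$ has an $o$–$d$ path through $e$ and all the marks.*

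**Proof of Lemma 5.** Since $F+e$ is 2-connected, it has a cycle through $e$ and $f$. So some $o$–$d$ path $P$ in $(F-f)+e$ contains $e$. Choose $P$ with the largest number $q$ of marks, and suppose that $q\le\kappa-3$.

Take a mark $u$ outside $P$. If $q=0$, take it in a component of $F-\{o,d\}$ that contains an inner node of $P$. Let $Z$ be a smallest set of nodes, not containing $u$, that meets all paths of $F$ from $u$ to $P$. By Menger's theorem, there is a fan of $|Z|$ paths from $u$ to distinct nodes of $P$, each meeting $P$ only at its end.

Deleting $e$ from $P$ and cutting at the marks gives $q+2$ subpaths, possibly trivial, that cover the nodes of $P$. No two fan paths end in the same subpath, since otherwise $P$ could be rerouted through $u$ without losing $e$ or any mark. Hence $|Z|\le q+2<\kappa$.

Each of the $q+2$ terminals on $P$ is joined to $u$ by $\kappa$ internally disjoint paths, so it belongs to $Z$. Therefore $Z$ consists exactly of these terminals, and they are the ends of the fan.

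If $q\ge1$, some stretch of $P$ between consecutive terminals avoids $e$, so two fan paths end in the same subpath. If $q=0$, then $Z=\{o,d\}$ separates $u$ from $P$, contrary to the choice of $u$. Both cases are impossible. □

From now on, $\delta=\delta(2/3)$.

**Proposition 1.** *Let $G$ be 3-edge-connected, and let $U$ have a frame with at most $m$ edges. Then $G$ has a $K$-diffuse random $o$–$d$ path $Q$ through all the marks, where $K$ depends only on $\kappa$. Moreover, $\Pr(Q=B)\le e^{-\delta|B|}$ whenever $|B|\ge2m/\delta$.*

**Proof of Proposition 1.** Take $F$ from Lemma 4, and let $m_0\le m$ be the number of edges of $F-f$. Let $x_0x_1\dots x_a$ be a longest branch, so that $a\ge m_0/b$. If $a=1$, Lemma 5 gives a fixed path through the marks with at most $m_0\le b$ edges. It is $(b+1)$-diffuse, and the last claim is trivial. Assume $a\ge2$.

*The random forest.* Identify all nodes of $F$ in $G$. The result is a single node or a 3-edge-connected multigraph, so it has a $(2/3)$-spread spanning tree $T$. In $G$, this tree is a spanning forest with one component $T_x$ for each node $x$ of $F$.

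Fix $T$. For $0<i<a$, at least three edges of $G$ leave $T_{x_i}$, and exactly two of them belong to $F$. Choose another one. It leads to a component $T_{y_i}$, and we regard it as a *chord* $e_i=x_iy_i$ of $F$.

*An ordered family of paths.* We claim that $F-f$, together with the chords, contains $o$–$d$ paths $P_1,\dots,P_h$ through all the marks, with $h\ge a/8$, such that

$$P_j\text{ and }P_l\text{ differ in at least }|j-l|\text{ edges of }F.\tag{4}$$

If $y_i$ is not on the branch, apply Lemma 5 to $e_i$. The inner nodes of the branch other than $x_i$ have degree two in $F+e_i$. So the branch edges of the resulting path are exactly those of $x_0\dots x_i$, or exactly those of $x_i\dots x_a$. This defines two types of index $i$. The other two types are those where $y_i$ lies on the branch after $x_i$, or before $x_i$.

Some type has $h\ge(a-1)/4\ge a/8$ indices $i_1<\dots<i_h$. For either of the first two types, the paths just obtained satisfy (4).

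The last two types are symmetric, so suppose that each $y_{i_j}$ comes after $x_{i_j}$. Lemma 5, applied to an edge of the branch, gives a path through the whole branch and all the marks. To obtain $P_j$ from it, replace the subpath from $x_{i_j}$ to $y_{i_j}$ by its chord. Then move to the first node $x_{i_l}$ at or after $y_{i_j}$, do the same there, and continue as long as possible. Only inner nodes of the branch are removed. The path $P_j$ contains the branch edge $x_{i_l}x_{i_l+1}$ if and only if $l<j$, which proves (4).

*Lifting to $G$.* Replace each chord of $P_j$ by its edge in $G$. Inside each visited tree $T_x$, join the entry node to the exit node, starting at $o$ and ending at $d$. This gives an $o$–$d$ path $Q_j$ of $G$ with the same edges of $F$ as $P_j$. Each mark meets at most one chord of $P_j$, so it lies on $Q_j$. Also,

$$|Q_j\setminus T|=|P_j|\le m_0,$$

because $F$ has at least as many edges as nodes. Let $Q=Q_J$, where $J$ is uniform on $\{1,\dots,h\}$ given $T$.

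*Short paths $B$.* Suppose that $|B|<2m_0/\delta$. By (4), at most $2r+1\le3r$ indices $j$ satisfy $|Q_j\triangle B|\le r$. Therefore

$$\Pr(|Q\triangle B|\le r)\le\frac{24r}{a}\le\frac{48b}{\delta}\cdot\frac r{|B|}.$$

*Long paths $B$.* Suppose that $|B|\ge2m_0/\delta$. If $r\le\delta|B|/2$, then $|Q\triangle B|\le r$ implies $|B\setminus T|\le r+m_0\le\delta|B|$. By (1), this has probability at most $e^{-\delta|B|}\le r/(\delta|B|)$. In particular, $\Pr(Q=B)\le e^{-\delta|B|}$. If $r>\delta|B|/2$, the bound $2r/(\delta|B|)$ holds trivially.

Thus $K=48b/\delta$ suffices. □

**Proof of Theorem 2.** Take $\kappa=3$ and choose the single mark uniformly from $N\setminus\{o,d\}$. It has a frame by Menger's theorem. Let $Q$ be the path given by Proposition 1 for this mark. The resulting mixture is $K$-diffuse, with $K$ absolute.

A path $B$ can occur only if it contains the mark. For each mark, it occurs with probability at most $K/|B|$, by diffuseness with $r=1$. Hence

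$$\Pr(Q=B)\le\frac{|B|}{n-2}\cdot\frac K{|B|}=\frac K{n-2}.$$

Apply Lemma 3 with $\theta=K\sqrt n/(n-2)$. □

### 3.4. Higher Connectivity

**Theorem 3.** *For every $k\ge14$ there is $c_k>0$ such that, for every $k$-connected network, all $o\ne d$ and all $M\ge1$,*

$$z\ge c_k\min\Big\{1,\ \frac{n^{k-13}}{M(\log n)^{k^2}}\Big\}.$$

**Proof of Theorem 3.** Put $\kappa=k-11$ and $\lambda=\lceil(k+1)\log_2n\rceil$.

*Case 1: for some set $Y$ of fewer than $\kappa$ nodes, $G-Y$ has two nodes at distance greater than $\lambda$.*

The graph $G-Y$ is 12-connected. Take its random subgraph $H_0$ from Lemma 2(b). For each $y\in Y$, fix four edges from $y$ to $N\setminus Y$ and add a uniformly random pair of them, independently. The resulting $H$ is a $(1/2)$-spread, 2-connected spanning subgraph of $G$.

In $H_0$, the two distant nodes lie on a cycle of length greater than $2\lambda$. Join $\{o,d\}$ to this cycle by two disjoint paths in $H$, and follow the longer arc between their ends. This gives an $o$–$d$ path $Q\subseteq H$ with more than $\lambda$ edges.

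By (1), $Q$ is $(1/\delta)$-diffuse. Also, $\sqrt{|B|}\Pr(Q=B)\le\sqrt n\,2^{-\lambda}\le n^{-k}$ for every $B$. Lemma 3 gives the result.

*Case 2: there is no such set $Y$.*

We show that every set of marks has a small frame. Fix distinct nodes $u,v$. Let $\kappa'=\kappa-1$ if they are adjacent, and $\kappa'=\kappa$ otherwise.

For every $Y\subseteq N\setminus\{u,v\}$ with $|Y|<\kappa'$, there is a $u$–$v$ path $R_Y$ in $G-Y$, other than the edge $uv$, with at most $\lambda$ inner nodes. This is immediate if $u,v$ are non-adjacent. Otherwise, step from $u$ to a neighbor outside $Y\cup\{v\}$, and continue along a shortest path in $G-(Y\cup\{u\})$.

We use the usual bounded search tree. Start from $Y=\emptyset$. From each generated set $Y$ with $|Y|<\kappa'-1$, generate $Y\cup\{x\}$ for every inner node $x$ of $R_Y$. The union of the paths $R_Y$ over all generated sets has at most $4\lambda^\kappa$ edges.

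No set $Z$ of fewer than $\kappa'$ other nodes separates $u$ from $v$ in this union. Indeed, start from $Y=\emptyset$ and, as long as $R_Y$ meets $Z$, add a node of the intersection to $Y$. Since $Y\subseteq Z$ throughout, the process ends with a path avoiding $Z$.

By Menger's theorem, the union contains $\kappa'$ internally disjoint $u$–$v$ paths. Adding the edge $uv$, if present, gives $\kappa$ of them. Thus every set of $\kappa-2$ marks has a frame with at most $m=O_k(\lambda^\kappa)$ edges.

Choose the set of marks uniformly at random and apply Proposition 1. A given path $B$ contains all the marks with probability at most $(|B|/(n-2))^{\kappa-2}$. If $|B|\ge2m/\delta$, the bound on $\Pr(Q=B)$ gains a further factor $e^{-\delta|B|}$. Hence

$$\max_B\sqrt{|B|}\Pr(Q=B)=O_k\big(m^\kappa n^{-(\kappa-2)}\big)=O_k\big((\log n)^{k^2}n^{-(k-13)}\big).$$

Lemma 3 completes the proof. □

## 4. Instances

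### 4.1. Extremal Instances

**Proposition 2.** *The following networks exist, with the stated bounds valid for every $M$.*

*(a) For even $k\ge4$ and $L\ge2$, a $k$-edge-connected multigraph with $o,d$ at distance $L$ and $z\le C(k/2)^L/(M\sqrt L)$.*

*(b) For $n\ge4$, a 3-connected network with $z\le C\sqrt n/M$, and a 2-connected network with $z\le C/(M\sqrt n)$.*

*(c) For $k\ge3$ and $n\ge2k$, a $k$-connected network with $z=O_k(n^{k-1}/M)$.*

**Proof of Proposition 2.** Lemma 1(a) and a union bound give

$$z\le\frac CM\sum_A|A|^{-1/2},\tag{5}$$

where the sum runs over all $o$–$d$ paths.

For (a), take a cycle of length $2L$, with $o,d$ antipodal, and replace every edge by $k/2$ copies. There are $2(k/2)^L$ paths, each of length $L$.

For (b), a wheel with hub $o$ has at most two $o$–$d$ paths of each length. For the second claim, take a cycle with $o,d$ as far apart as possible.

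For (c), take $K_{k,n-k}$ with $o,d$ on the side of size $k$. Every $o$–$d$ path visits at most $k-1$ nodes of the other side. □

**Proposition 3.** *For every $k\ge3$ there are $\varepsilon_k>0$ and arbitrarily large $k$-connected networks such that, with independent arc costs, $z\le1-\varepsilon_k$ for every $M$.*

**Proof of Proposition 3.** Take $4k$ layers of $k$ nodes and join consecutive layers completely. Join $o$ to the whole first layer, and put $d$ in the last. Call this the fixed part. Add any number of nodes, each joined to the whole last layer. The network is $k$-connected.

Every $o$–$d$ path has at least $4k$ edges in the fixed part and at most $2(k-1)$ others. Each arc has cost at least $M/2$ with probability at least $1/4$. So, with probability bounded below in terms of $k$ alone, all arcs of the fixed part do. In that event every $o$–$d$ path has positive cost. □

### 4.2. Grid Instances

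The square grids used in [1] are not 3-edge-connected, but Theorem 1 applies to them. In a grid of side at least three, every cut has at least three edges, except for the four cuts around the corners. A partition into $q$ parts therefore has at least

$$\max\{q,(3q-4)/2\}\ge4(q-1)/3$$

edges between its parts, so the strength is at least $4/3$. With $o$ and $d$ at opposite corners, a generator with uniform costs must let $M$ grow exponentially in the side of the grid in order to make zero solutions rare.

## 5. Conclusions

The zero solutions observed in [1] reflect a general phenomenon in two-way networks with uniform costs. On 3-connected networks, their probability can tend to zero only if $M/\sqrt n\to\infty$, and wheels show that this condition cannot be strengthened. High connectivity raises the necessary range to $n^{k-O(1)}$. In 3-edge-connected networks, the range must also be exponential in the distance from origin to destination. The constants have not been optimized, so the theorems do not give numerical predictions at the sizes tested in [1].

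The exact exponent of $n$ is determined here only for $k=3$. It is not always $k-1$: by (5), a cycle joined completely to $k-2$ further nodes, which include $o$ and $d$, bounds it by $3/2$ for $k=4$ and by $7/2$ for $k=5$. We conjecture that these two values are exact, and that the exponent is $k-1$ for $k\ge6$. We also leave open the best base of the exponential in Theorem 1 for simple graphs and for odd edge-connectivity.
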